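# Near-Optimal Adaptive Sampling for Variance Reduction: The Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Probability (AP) samples the components of a finite sum in proportion to the norms of their gradient corrections, which minimizes the variance of one step. We determine, up to logarithmic factors, what these norms are worth over a whole run. As in the original analysis of AP, the norms are free and only sampled gradients are counted. Let $L_{[q]}$ be the smoothness constant defined by the $q$-th power mean of the component gradient differences. Uniform sampling corresponds to $q=2$ and AP to $q=1$.

For a convex $L$-smooth average of $n$ functions and a $\mu$-strongly convex objective, our method halves a given bound on the expected error in $O(\sqrt{L/\mu})$ iterations and $\tilde O(n+\sqrt{nL_{[2/3]}/\mu})$ expected samples. The constant $L_{[2/3]}$ need not be known, and it can be smaller than that of AP by a factor of order $n$. In high dimension and at high accuracy, both counts are optimal up to logarithms, and no smaller exponent can replace $2/3$. With high probability, the sampler is also within logarithmic factors of the best schedule of refreshes and independent samples chosen in hindsight for the same trajectory and variance budget.

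## 1 Introduction

We study the regularized finite sum problem

$$\min_{w\in\mathbb R^d}\ \{P(w):=F(w)+G(w)\},\qquad F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where $F$ is smooth and convex, $G$ is convex, and $P$ is $\mu$-strongly convex.

Variance reduced methods such as SVRG [Johnson and Zhang, 2013] and SAGA [Defazio *et al.*, 2014] keep a reference gradient $\alpha_i$ for each component. They estimate $\nabla F(w)$ by sampling the corrections $\beta_i=\nabla f_i(w)-\alpha_i$. If $f_i$ is convex and $L_i$-smooth, *Importance Probability* (IP), $p_i\propto L_i$, gives rates in terms of $\bar L:=\frac1n\sum_iL_i$ [Xiao and Zhang, 2014; Allen-Zhu, 2017]. For linear prediction, accelerated dual methods with $p_i\propto\sqrt{L_i}$ improve this to $\hat L:=(\frac1n\sum_i\sqrt{L_i})^2$ [Allen-Zhu *et al.*, 2016].

Shen *et al.* (2016) introduced *Adaptive Probability* (AP), $p_i\propto\|\beta_i\|$. They showed that it minimizes the variance of the current step and replaces $\bar L$ by a constant that is no larger. Later methods choose the probabilities from bounds on gradient norms [Stich *et al.*, 2017] or learn them online [Zhao *et al.*, 2022].

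In distributed optimization the exact norms are available, because each worker can compute its own. The scarce resource there is the number of gradients uploaded. Lazy aggregation [Chen *et al.*, 2018] and optimal client sampling [Chen *et al.*, 2022] are designed for this setting.

How few gradients must be sampled when all the norms can be seen? Minimizing the variance of one step does not settle this. A method must also decide how many components to sample and when to refresh each $\alpha_i$. Its trajectory then determines how long the references stay useful. We treat these choices together, with the following results.

i. We propose a method, Multiscale SAGA (MS-SAGA), whose sample count is governed by the $2/3$-power mean of the gradient differences, where AP uses their arithmetic mean. Its iteration count has the same order as that of accelerated gradient descent (Theorem 1).

ii. On its realized trajectory, its sampler is with high probability within logarithmic factors of every schedule of refreshes and independent samples that meets the same variance budget (Theorem 2).

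iii. In high dimension and at high accuracy, we prove lower bounds that match up to logarithms. They hold for randomized methods that see all function values and inner products for free, and they show that $2/3$ is the critical exponent (Theorem 3 and Corollary 1).

Table 1: Sampled gradients per halving of the error, up to logarithms. For convex components, $L_{[2/3]}\le L_{[1]}\le\bar L$ and $L_{[2/3]}\le\hat L\le\bar L$.

| Method | Samples | Component information used |
|---|---|---|
| SVRG with IP | $n+\bar L/\mu$ | all $L_i$ |
| SVRG with AP (AdaSVRG) | $n+L_{[1]}/\mu$ | current norms |
| Katyusha with IP | $n+\sqrt{n\bar L/\mu}$ | all $L_i$ |
| Square-root sampling | $n+\sqrt{n\hat L/\mu}$ | all $L_i$ |
| **MS-SAGA** | $n+\sqrt{nL_{[2/3]}/\mu}$ | current norms |

Like the convergence theorems of Shen *et al.* (2016), our bounds do not charge for computing the norms. Computing them exactly takes one local gradient evaluation per component and iteration, as in accelerated gradient descent. The saving is in the gradients that are sampled or transmitted.

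## 2 Preliminaries

### 2.1 Notations and Assumptions

Norms are Euclidean, and $\mathrm{prox}_{\eta,G}(y):=\arg\min_x\{G(x)+\frac1{2\eta}\|x-y\|^2\}$. The minimizer of (1) is $w^*$, and $\delta(w):=P(w)-P(w^*)$. The Bregman divergence of $F$ is

$$D(u,x):=F(u)-F(x)-\langle\nabla F(x),u-x\rangle .$$

**Assumption 1.** *$G$ is proper, closed and convex, with domain $\mathcal W$. Each $f_i$ is differentiable. For all $u,x\in\mathcal W$ we have $0\le D(u,x)\le\frac L2\|u-x\|^2$. The objective $P$ is $\mu$-strongly convex, and $\kappa:=L/\mu\ge1$.*

This assumption is in force throughout. The individual components need not be convex unless we say so. All proofs are in the appendix.

### 2.2 Sampling Constants

For $0<q\le2$, let $L_{[q]}\in[0,\infty]$ be the least constant such that

$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(u)-\nabla f_i(x)\|^q\Big)^{2/q}\le2L_{[q]}\,D(u,x)\qquad\text{for all }u,x\in\mathcal W.\tag{2}$$

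The second moment of a sampled correction $\beta_j/(np_j)$ is $\frac1n\sum_i\|\beta_i\|^2$ under uniform sampling. Under AP it is $(\frac1n\sum_i\|\beta_i\|)^2$. These are the cases $q=2$ and $q=1$.

In particular, let $\alpha_i=\nabla f_i(\tilde w)$. The triangle inequality and $D(w,w^*)\le\delta(w)$ bound the variance under AP by $4L_{[1]}(\delta(w)+\delta(\tilde w))$. Thus $L_{[1]}$ is a uniform version of the constant $L_A^{(k)}$ in Lemma 2 of Shen *et al.* (2016).

**Lemma 1.**

*(a) $L_{[q]}$ is nondecreasing in $q$, and $L_{[2/3]}\le n^{2/q-3}L_{[q]}$ for $q\le2/3$. Moreover, $F$ is $L_{[1]}$-smooth on $\mathcal W$, and $L_{[1]}\le nL_{[2/3]}$.*

*(b) If each $f_i$ is convex and $L_i$-smooth on $\mathbb R^d$, then $L_{[1]}\le\bar L$ and $L_{[2/3]}\le\hat L$.*

*(c) If, in addition, at most $m$ component gradients differ between any two points of $\mathcal W$, then $L_{[q]}\le(m/n)^{2/q-1}\max_iL_i$.*

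## 3 Methodology

MS-SAGA has two ingredients. The first is a sampling rule, which we call *Threshold Adaptive Probability* (TAP). Given a point $x$ and a threshold $\theta$, each index joins the sample $S$ independently with probability $p_i$, where

$$\beta_i:=\nabla f_i(x)-\alpha_i,\qquad p_i:=\min\Big\{1,\frac{\|\beta_i\|}{\theta}\Big\},\qquad g:=\frac1n\sum_{i=1}^n\alpha_i+\frac1n\sum_{i\in S}\frac{\beta_i}{p_i}.\tag{3}$$

The vector $g$ is an unbiased estimate of $\nabla F(x)$. As in SAGA, every sampled gradient then replaces its reference.

Probabilities of this form are known from gradient sparsification [Wangni *et al.*, 2018] and client sampling [Chen *et al.*, 2022]. Combined with the SAGA update, they resemble the online facility location rule of Meyerson (2001), and we adapt his charging idea to count samples.

The second ingredient is momentum at every time scale. Katyusha [Allen-Zhu, 2017] pulls its iterate toward one periodically updated snapshot. We keep a snapshot for each period $1,2,4,\dots$. No gradient is requested at these snapshots. Their purpose is to limit the movement of the trajectory at all scales at once.

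### 3.1 Algorithm

Let $N=2^J$ be the smallest power of two with $N\ge16\sqrt\kappa$, and put $H:=J+1=O(\log2\kappa)$. Define

$$\tau:=\frac4N,\qquad\eta:=\frac1{2\tau L},\qquad\lambda_j:=\frac{2^{-j}}{4H}\ \ (1\le j\le J),\qquad\lambda_0:=1-\tau-\sum_{j=1}^J\lambda_j .$$

Note that $\lambda_0\ge1/2$. Algorithm 1 describes one stage.

**Algorithm 1** One stage of MS-SAGA

> **Input:** $w\in\mathcal W$, an error bound $\Delta>0$, and references $\alpha_1,\dots,\alpha_n$.
>
> Set $z^{(0)}:=w$, $M_0:=0$, and $\tilde w_j:=w$ for $j=0,\dots,J$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. $x^{(k)}:=\tau z^{(k)}+\sum_{j=0}^J\lambda_j\tilde w_j$.
> 2. $\theta_k:=n\sqrt{L\Delta/(H(n+M_k))}$.
> 3. Draw $S_k$ and form $g^{(k)}$ by (3), at $x^{(k)}$ with threshold $\theta_k$.
> 4. Set $\alpha_i:=\nabla f_i(x^{(k)})$ for $i\in S_k$, and $M_{k+1}:=M_k+|S_k|$.
> 5. $z^{(k+1)}:=\mathrm{prox}_{\eta,G}(z^{(k)}-\eta g^{(k)})$.
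> 6. $y^{(k)}:=x^{(k)}+\tau(z^{(k+1)}-z^{(k)})$.
> 7. For each $j$ such that $2^j$ divides $k+1$, set $\tilde w_j$ to the average of $y^{(k-2^j+1)},\dots,y^{(k)}$.
>
> **Output:** $\tilde w_J$ and the current references.

MS-SAGA starts from a point $w_0\in\mathcal W$, a positive bound $\Delta_0\ge\delta(w_0)$, and $\alpha_i=0$. Stage $s=0,1,\dots$ maps $w_s$ to $w_{s+1}$ with $\Delta=2^{-s}\Delta_0$.

In a distributed implementation, the server broadcasts $x^{(k)}$ and $\theta_k$, and each worker decides for itself whether to upload. No norms are transmitted.

Write $\tilde w_j^{(k)}$ for the snapshot used in iteration $k$, and $M:=M_N$ for the number of samples in the stage. Define $\theta_N$ by the formula in line 2. The next two lemmas describe the momentum and the sampler respectively.

**Lemma 2.** *If the input of a stage satisfies $\mathbb E\,\delta(w)\le\Delta$, then its output $w^+$ satisfies $\mathbb E\,\delta(w^+)\le\Delta/2$. Moreover,*

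$$\mathbb E\sum_{k=0}^{N-1}\|g^{(k)}-\nabla F(x^{(k)})\|^2\le L\Delta,\tag{4}$$

$$\mathbb E\,\mathcal D\le8H\Delta,\qquad\text{where }\ \mathcal D:=\sum_{k=0}^{N-1}\sum_{j=0}^J2^{-j}D(\tilde w_j^{(k)},x^{(k)}).\tag{5}$$

**Lemma 3.** *For any initial references, $\mathbb E M\le4Hn+36H\,\mathbb E Q$, where*

$$Q:=\sum_{i=1}^n\sum_{k=0}^{N-1}\sum_{j=0}^J\min\Big\{2^{-j},\ \frac{\|\nabla f_i(x^{(k)})-\nabla f_i(\tilde w_j^{(k)})\|}{\theta_N}\Big\}.\tag{6}$$

**Remark 1.** The minimum in (6) compares two ways to handle a gradient change of size $b$ at scale $2^j$. Refreshing once per period costs $2^{-j}$ per iteration, while sampling the correction costs $b/\theta$. Up to a logarithm, TAP pays the smaller price for every component, time and scale. The exponent $2/3$ comes from

$$\min\{2^{-j},b/\theta\}\le(2^{-j}b^2)^{1/3}\,\theta^{-2/3}.\tag{7}$$

After summation over the components, (2) turns the right side into the cube root of a term of (5).

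### 3.2 TAP vs. AP and IP

By Lemma 1, for convex components $L_{[2/3]}$ is the smallest constant in Table 1. The difference is large when only a few losses are active at a time and the active set depends on the point.

For example, let $\mathcal W$ be the unit ball of $\mathbb R^n$, and take the squared hinge losses $f_i(w)=\frac n2\max\{0,w_i-\frac34\}^2$. At most one loss is nonzero at any point of $\mathcal W$, so Lemma 1(c) applies with $m=2$. Comparing two points on the first axis with $w_1>3/4$ shows that $L_{[1]}\ge1$. Hence

$$L_{[2/3]}\le\frac4n,\qquad L_{[1]}\ge1,\qquad\hat L=\bar L=n .$$

The coefficient of $\mu^{-1/2}$ in our bound is at most $2$, up to logarithms. It is at least $\sqrt n$ for an accelerated bound based on the AP constant, and it is $n$ for the two accelerated bounds with fixed sampling. By Lemma 1(a), this gap between $L_{[2/3]}$ and $L_{[1]}$ has the largest possible order.

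## 4 Analysis

### 4.1 Convergence Analysis of MS-SAGA

**Theorem 1.** *Under Assumption 1, after $s\ge1$ stages MS-SAGA satisfies $\mathbb E\,\delta(w_s)\le2^{-s}\Delta_0$. It performs at most $32s\sqrt\kappa$ iterations, and its expected number of sampled gradients is at most*

$$c\,s\Big(Hn+H^{7/2}\sqrt{nL_{[2/3]}/\mu}\Big),$$

*where $c$ is an absolute constant and $H=O(\log2\kappa)$.*

**Remark 2.** The method uses only $n$, $L$, $\mu$ and $\Delta_0$. For convex smooth components it therefore meets all the bounds of Table 1 simultaneously, up to logarithms, without knowing any $L_i$ or $L_{[q]}$. The proof applies (2) only to the pairs $(\tilde w_j^{(k)},x^{(k)})$, so any constant that is valid for these pairs in every run can replace $L_{[2/3]}$.

### 4.2 Comparison with the Best Schedule in Hindsight

AP is optimal for one step with given references. The next theorem is a counterpart for a whole stage, in which the references are optimized as well.

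Fix a stage and put $v_{i,k}:=\nabla f_i(x^{(k)})$. A *schedule* consists of probabilities $\pi_{i,k}\in[0,1]$ and sets of refresh times $R_i\subseteq\{0,\dots,N-1\}$, each containing $0$. Its reference $c_{i,k}$ is $v_{i,t}$, where $t$ is the last refresh time not exceeding $k$. Under independent sampling, its cost and total variance are

$$C:=\sum_i|R_i|+\sum_{i,k}\pi_{i,k},\qquad V:=\frac1{n^2}\sum_{i,k}\Big(\frac1{\pi_{i,k}}-1\Big)\|v_{i,k}-c_{i,k}\|^2 .$$

A term of $V$ with $\pi_{i,k}=0$ is zero if $v_{i,k}=c_{i,k}$, and infinite otherwise.

**Theorem 2.** *Fix a stage and $\gamma\in(0,1)$. With probability at least $1-\gamma$, every schedule with $V\le L\Delta$ satisfies*

$$M\le c\,\big(H^3+H\ln(n/\gamma)\big)\,C,$$

*where $c$ is an absolute constant.*

**Remark 3.** The budget $L\Delta$ is the one that MS-SAGA meets in (4). The schedule may be chosen after all gradients of the stage are known, and no bound on $L_{[q]}$ is needed. The comparison is on the trajectory of MS-SAGA. Methods with other trajectories are the subject of the next section.

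## 5 Lower Bound

An *adaptive sampling method* is any randomized procedure of the following form. It knows $G$ and the parameters of the problem. In each iteration it does three things.

1. It chooses a point $x\in\mathcal W$.
2. It is told, for free, every $f_i(x)$ and all inner products among the points chosen so far and the component gradients at those points.
3. It samples any components it wishes, adaptively and each at most once. Sampling $i$ reveals $\nabla f_i$ at all points chosen so far.

Finally it outputs a point of $\mathcal W$. This class contains AdaSVRG, AdaSAGA and MS-SAGA. Enough free values would reveal a gradient by finite differences, so we fix an arbitrary cap $K$ on the number of iterations before choosing the dimension.

**Theorem 3.** *Fix $n$, $K$, $\mu$ and the parameters below. For all sufficiently large $d$, there are distributions over problems with convex components that satisfy Assumption 1 and have the following properties. Consider any adaptive sampling method with at most $K$ iterations, and call a run successful if its output satisfies $\delta(w)\le\epsilon\,\delta(0)$.*

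*(a) Let $1\le m\le n$, $\kappa\ge8$ and $0<\epsilon\le\kappa^{-2}$. The problems have $L_{[q]}\le(m/n)^{2/q-1}nL$ for all $q\in(0,2]$. The probability of succeeding with fewer than $\frac m{24}\sqrt\kappa\ln\frac1\epsilon$ samples, or with fewer than $\frac1{12}\sqrt\kappa\ln\frac1\epsilon$ iterations, is at most $1/10$.*

*(b) Let $0<\epsilon\le1/4$. The problems have $L_{[q]}=0$. The probability of succeeding with fewer than $n/2$ samples is at most $1/10$.*

**Remark 4.** In part (a) we have $L_{[2/3]}\le\ell:=m^2L/n$, and the sample bound equals $\frac1{24}\sqrt{n\ell/\mu}\ln\frac1\epsilon$. As $m$ varies, $\ell$ covers the range $[L/n,nL]$ within a factor of four. Throughout this range, MS-SAGA has the optimal order of iterations and, up to logarithms, the optimal number of samples.

**Corollary 1.** *Let $0<q\le2$ and $\ell>0$. Put*

$$A_q:=n^{\max\{1/2,\ 1/q-1\}}\sqrt{\ell/\mu},$$

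*and let $0<\epsilon\le(8+A_q^2)^{-2}$. Consider the task of reaching error $\epsilon\Delta_0$ with probability $3/4$ on all problems with $L_{[q]}\le\ell$, in every dimension, with an iteration cap independent of the dimension. Its optimal worst-case expected number of samples is $n+A_q$, up to factors polylogarithmic in $1/\epsilon$.*

Thus a bound $\tilde O(n+\sqrt{nL_{[q]}/\mu})$ is attainable in this model exactly when $q\ge2/3$.

## 6 Conclusion

When the norms of the gradient corrections are free, the dimension-independent sample complexity of (1) is governed by their $2/3$-power mean. Threshold sampling with the SAGA update attains this complexity up to logarithms, once momentum controls the trajectory at every time scale. We have not determined the exact logarithmic factors or tested the method empirically. Our results do not address the model in which every norm is charged as a gradient evaluation.

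## Appendix: Proofs

### A.1 Proof of Lemma 1

Fix $u,x\in\mathcal W$ and put $b_i:=\|\nabla f_i(u)-\nabla f_i(x)\|$. The power mean of $(b_i)$ increases with $q$, whereas $(\sum_ib_i^q)^{1/q}$ decreases. This gives the three comparisons of constants in (a).

We also have $\|\nabla F(u)-\nabla F(x)\|^2\le2L_{[1]}D(u,x)$. Adding the same inequality with $u$ and $x$ exchanged gives

$$\|\nabla F(u)-\nabla F(x)\|^2\le L_{[1]}\langle\nabla F(u)-\nabla F(x),u-x\rangle .$$

So $\nabla F$ is $L_{[1]}$-Lipschitz on $\mathcal W$.

For (b) and (c), let $D_i$ be the Bregman divergence of $f_i$ at $(u,x)$, so that $\frac1n\sum_iD_i=D(u,x)$. A convex $L_i$-smooth function on $\mathbb R^d$ satisfies $b_i^2\le2L_iD_i$ [Nesterov, 2004, Theorem 2.1.5]. For $q<2$, Hölder's inequality gives

$$\Big(\frac1n\sum_ib_i^q\Big)^{2/q}\le2D(u,x)\Big(\frac1n\sum_{i:\,b_i\ne0}L_i^{q/(2-q)}\Big)^{2/q-1}.$$

Both claims follow. The case $q=2$ of (c) is immediate. ∎

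### A.2 Proof of Lemma 2

**Variance.** Put $e_k:=g^{(k)}-\nabla F(x^{(k)})$. Given the past, $e_k$ has mean zero. By independence, its conditional second moment is

$$\frac1{n^2}\sum_{i:\,0<p_i<1}\Big(\frac1{p_i}-1\Big)\|\beta_i\|^2\le\frac{\theta_k^2}{n^2}\sum_ip_i .$$

The sum $\sum_ip_i$ is the conditional mean of $|S_k|$. Using $t\le\log_2(1+t)$ on $[0,1]$ and $M\le nN$, we get

$$\mathbb E\sum_k\|e_k\|^2\le\frac{L\Delta}H\,\mathbb E\sum_k\frac{|S_k|}{n+M_k}\le\frac{L\Delta}H\,\mathbb E\log_2\frac{n+M}n\le L\Delta .$$

This is (4).

**One iteration.** We follow the calculation of Lan (2012) and Allen-Zhu (2017), keeping the Bregman term of every snapshot. Drop the index $k$ and write $z^+=z^{(k+1)}$. Then $y=\tau z^++\sum_j\lambda_j\tilde w_j$, so all iterates lie in $\mathcal W$.

The function

$$h(u):=F(x)+\langle\nabla F(x),u-x\rangle+G(u)=P(u)-D(u,x)$$

is convex. Smoothness therefore gives

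$$P(y)\le\tau h(z^+)+\sum_j\lambda_jh(\tilde w_j)+\frac{L\tau^2}2\|z^+-z\|^2 .$$

Since $1/(2\eta)=\tau L$, optimality of the proximal step gives

$$h(z^+)\le h(w^*)-\langle e,z^+-w^*\rangle+\tau L\big(\|z-w^*\|^2-\|z^+-w^*\|^2-\|z^+-z\|^2\big).$$

Now use $h(w^*)\le P(w^*)$ and

$$-\tau\langle e,z^+-z\rangle-\frac{L\tau^2}2\|z^+-z\|^2\le\frac{\|e\|^2}{2L}.$$

We obtain

$$\begin{aligned}\delta(y)\le{}&\sum_j\lambda_j\big[\delta(\tilde w_j)-D(\tilde w_j,x)\big]+\tau^2L\big(\|z-w^*\|^2-\|z^+-w^*\|^2\big)\\&+\frac{\|e\|^2}{2L}-\tau\langle e,z-w^*\rangle .\end{aligned}\tag{8}$$

The last term has mean zero.

**Summation.** Let $Y:=\sum_k\delta(y^{(k)})$. Snapshot $j$ equals $w$ during the first $2^j$ iterations. Afterwards it is the average of the preceding block of $2^j$ points $y^{(k)}$. By convexity,

$$\sum_k\delta(\tilde w_j^{(k)})\le2^j\delta(w)+Y .$$

The weights satisfy $\sum_j\lambda_j=1-\tau$, $\sum_j2^j\lambda_j\le5/4$, and $\lambda_j\ge2^{-j}/(4H)$ for every $j\ge0$. Strong convexity gives $\tau^2L\|w-w^*\|^2\le2\tau^2\kappa\,\delta(w)\le\delta(w)/8$. Summing (8) and using (4) yields

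$$\tau\,\mathbb EY+\frac{\mathbb E\mathcal D}{4H}\le\Big(\frac54+\frac18+\frac12\Big)\Delta\le2\Delta .$$

This proves (5). The output is the average of all the $y^{(k)}$, so $\mathbb E\,\delta(w^+)\le2\Delta/(\tau N)=\Delta/2$. ∎

### A.3 Proof of Lemma 3

Fix a component $i$. Write $v_k:=\nabla f_i(x^{(k)})$, and let $\alpha^{(k)}$ be its reference before the sampling in iteration $k$.

Given a vector $c$, call iteration $k$ *contracting for $c$* if

$$\|v_k-c\|\le\tfrac12\min\{\|\alpha^{(k)}-c\|,\theta_k\}\qquad\text{and}\qquad\|\alpha^{(k)}-c\|\ge\theta_k/N .$$

A sample of $i$ taken in any other iteration is *stray for $c$*.

**Lemma 4.**

*(a) An interval of iterations that contains $s$ stray samples for $c$ contains at most $2H(s+1)$ samples of $i$.*

*(b) If $c$ is determined before the sampling in iteration $k$, then the conditional probability of a stray sample for $c$ in that iteration is at most*

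$$3\min\{1,\|v_k-c\|/\theta_k\}+1/N .$$

*Proof.* (a) Consider $t\ge2$ consecutive samples of $i$, none of them stray. After the first, the reference is within $\theta_0/2$ of $c$. Each further sample at least halves this distance. Just before the last one, the distance is therefore at most $2^{-(t-1)}\theta_0$.

That distance is also at least $\theta_k/N\ge\theta_0N^{-3/2}$, because $n+M_k\le nN$ for $k<N$. Hence $t\le1+3J/2$. The total number of samples is at most $s+(s+1)(1+3J/2)\le2H(s+1)$.

(b) In an iteration that is not contracting, one of three cases holds.

- If $\|v_k-c\|>\theta_k/2$, the claimed bound exceeds one.
- If $\|v_k-c\|>\frac12\|\alpha^{(k)}-c\|$, then $\|\beta_i\|\le3\|v_k-c\|$.
- If $\|\alpha^{(k)}-c\|<\theta_k/N$, then $\|\beta_i\|\le\|v_k-c\|+\theta_k/N$.

In each case $p_i$ satisfies the bound. ∎

We now build a comparison sequence $c_k$ by thresholding dyadic increments, as in nonlinear wavelet approximation [DeVore, 1998]. It is used only in the analysis. Put $\theta:=\theta_N$, which is at most every $\theta_k$, and define

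$$u_{j,k}:=\nabla f_i(\tilde w_j^{(k)}),\qquad b_{j,k}:=\|v_k-u_{j,k}\|,\qquad a_{j,k}:=\|u_{j,k}-u_{j+1,k}\|\quad(j<J).$$

Let $Q_i$ be the part of (6) that belongs to component $i$. Since $a_{j,k}\le b_{j,k}+b_{j+1,k}$,

$$\min\{2^{-j},a_{j,k}/\theta\}\le\min\{2^{-j},b_{j,k}/\theta\}+2\min\{2^{-j-1},b_{j+1,k}/\theta\}.$$

Consequently,

$$Z_i:=\sum_k\sum_{j<J}\min\{2^{-j},a_{j,k}/\theta\}\le3Q_i .$$

Call a level $j<J$ *active* in iteration $k$ if $2^ja_{j,k}>\theta_k$. Level $J$ is always active. Let $c_k:=u_{j,k}$ for the smallest active level $j$. This vector is determined before the sampling in iteration $k$.

**Number of changes.** The iterations split into dyadic blocks of length $2^j$, on which $u_{j,k}$ and $a_{j,k}$ are constant. Since $\theta_k$ is nonincreasing, a block that becomes active stays active until it ends. The vector $c_k$ can change only when a block becomes active or an active block ends.

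A block of level $j<J$ that is ever active has $a_{j,k}/\theta>2^{-j}$, so it contributes exactly $1$ to $Z_i$. Hence the stage splits into at most $1+2Z_i\le1+6Q_i$ intervals on which $c_k$ is constant.

**Approximation error.** All levels below the chosen one are inactive, and an inactive level has $a_{j,k}/\theta_k\le\min\{2^{-j},a_{j,k}/\theta\}$. The triangle inequality along $v_k,u_{0,k},u_{1,k},\dots,c_k$ gives

$$\sum_k\min\{1,\|v_k-c_k\|/\theta_k\}\le\sum_k\min\{1,b_{0,k}/\theta\}+Z_i\le4Q_i .$$

By Lemma 4(b), the expected number of iterations $k$ with a stray sample for $c_k$ is at most $12\,\mathbb EQ_i+1$. Apply Lemma 4(a) to each interval on which $c_k$ is constant. The expected number of samples of $i$ is then at most $2H(2+18\,\mathbb EQ_i)$. Summing over $i$ proves Lemma 3. ∎

### A.4 Proof of Theorem 1

The error bound follows from Lemma 2 by induction. The iteration bound follows from $N<32\sqrt\kappa$.

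For the sample bound, assume $L_{[2/3]}<\infty$ and fix a stage. Apply (7), then (2), then Hölder's inequality over the $NH$ pairs $(k,j)$:

$$Q\le n\theta_N^{-2/3}\sum_{k,j}\Big(2L_{[2/3]}\,2^{-j}D(\tilde w_j^{(k)},x^{(k)})\Big)^{1/3}\le n\Big(\frac{2L_{[2/3]}N^2H^2\,\mathcal D}{\theta_N^2}\Big)^{1/3}.$$

Put $\Gamma:=nL_{[2/3]}/\mu$. Substituting $\theta_N$ and using $N^2\le2^{10}L/\mu$ gives

$$Q\le\big(2^{11}H^3\,\Gamma\,(n+M)\,\mathcal D/\Delta\big)^{1/3}.$$

Let $X:=\mathbb E(n+M)$, which is finite. Hölder's inequality and (5) give $\mathbb EQ\le(2^{14}H^4\Gamma X)^{1/3}$. By Lemma 3,

$$X\le5Hn+936\,(H^7\Gamma X)^{1/3}.$$

One of the two terms on the right is at least $X/2$. Therefore

$$X\le\max\big\{10Hn,\ 1872^{3/2}H^{7/2}\sqrt\Gamma\big\}.$$

Summing over the stages completes the proof. ∎

### A.5 Proof of Theorem 2

Fix a component $i$ and a time $t$. For $k\ge t$, let $\xi_k$ indicate a stray sample of $i$ for the vector $v_{i,t}$, and let $\rho_k$ be its conditional mean. The conditional mean of $e^{\xi_k}$ is at most $e^{2\rho_k}$. Hence $\exp(\sum_{k=t}^{t'}(\xi_k-2\rho_k))$ is a nonnegative supermartingale in $t'$, started from $1$.

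Put $\Lambda:=\ln(nN/\gamma)$. By the maximal inequality and a union bound, with probability at least $1-\gamma$,

$$\sum_{k=t}^{t'}\xi_k\le\Lambda+2\sum_{k=t}^{t'}\rho_k\qquad\text{for all }i\text{ and all }t\le t'.$$

On this event, take any schedule with $V\le L\Delta$. Apply Lemma 4 to each interval that runs from one refresh to just before the next, or to the end of the stage. There are at most $C$ such intervals in total, so

$$M\le2H\big[(1+\Lambda)C+2n+6\Sigma\big],\qquad\Sigma:=\sum_{i,k}\min\{1,\|v_{i,k}-c_{i,k}\|/\theta_N\}.$$

The terms with $\pi_{i,k}\ge1/2$ contribute at most $2C$ to $\Sigma$. Those with $\pi_{i,k}=0$ contribute nothing. For the others, $1/\pi_{i,k}-1\ge1/(2\pi_{i,k})$. By the Cauchy–Schwarz inequality they contribute at most

$$\frac{\sqrt{2C\,n^2V}}{\theta_N}\le\sqrt{2CH(n+M)} .$$

Since $n\le C$, we obtain

$$n+M\le C+2H(15+\Lambda)C+12H\sqrt{2CH(n+M)} .$$

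Thus $n+M=O((H\Lambda+H^3)C)$. Finally, $\Lambda\le H+\ln(n/\gamma)$. ∎

### A.6 Proof of Theorem 3

We use the chain of Nesterov (2004), a direct sum as in Lan and Zhou (2018), and the flattening and random rotation of Woodworth and Srebro (2016). The point to verify is that the free information does not help.

**The instance for (a).** Put

$$T:=\Big\lfloor\frac{\sqrt\kappa}{12}\ln\frac1\epsilon\Big\rfloor,\qquad r:=\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}.$$

Since $\kappa\ge8$, we have $r\ge1/2$ and $\ln(1/r)<3/\sqrt\kappa$. Hence $r^{2T}>\sqrt\epsilon\ge\kappa\epsilon$.

For a small $\zeta\ge0$, let $\chi(s):=\max\{0,|s|-\zeta\}^2$. For $t\in\mathbb R^{T+1}$ define

$$\phi(t):=\frac L8\Big[\chi(1-t_1)+\sum_{j=1}^T\chi(t_j-t_{j+1})+(1-r)\chi(t_{T+1})\Big].$$

This function is convex and $L$-smooth.

Let $U=[U_1,\dots,U_m]$ be a uniformly random matrix with $d$ rows and $p:=m(T+1)$ orthonormal columns, split into blocks of $T+1$ columns. Set $f_i(w):=n\phi(U_i^\top w)$ for $i\le m$, and $f_i:=0$ otherwise. Let $G(w):=\frac\mu2\|w\|^2$ on the ball $\mathcal W$ of radius $B:=2\sqrt p$.

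The blocks are orthogonal, so $F$ is $L$-smooth. Each $f_i$ is $nL$-smooth, and Lemma 1(c) gives the stated bound on $L_{[q]}$.

Let $t^*$ minimize $\phi(t)+\frac\mu2\|t\|^2$. For $\zeta=0$, the identity $r+1/r=2+4/\kappa$ shows that $t_j^*=r^j$. In that case $w^*=\sum_iU_it^*$ lies in the interior of $\mathcal W$, and $\delta(0)=mLr/8$. By strong convexity, the minimizer and the initial gap converge to these values as $\zeta\to0$.

Suppose that $|(U_i^\top w)_{T+1}|\le\zeta/2$ for at least $m/2$ blocks. For small $\zeta$, strong convexity gives

$$\frac{\delta(w)}{\delta(0)}\ge\frac{\mu m\,(t^*_{T+1}-\zeta/2)^2}{4\,\delta(0)}\ \xrightarrow[\zeta\to0]{}\ \frac{2r^{2T+1}}\kappa>\epsilon .\tag{9}$$

Fix $\zeta>0$ so small that every such $w$ is unsuccessful. This choice does not depend on $d$ or $U$.

**An auxiliary game.** Fix the random seed of the method, and treat its output as one more chosen point. Run the method against the following responder.

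- When a point $x$ is chosen, reveal $U^\top x$. These vectors determine all the free values and inner products.
- When a component $i\le m$ is sampled, reveal the next column of $U_i$, if any remains. Answer with the gradients $nU_i\nabla\phi(U_i^\top x)$, with the unrevealed columns replaced by zero.

We claim that, for large $d$, the following holds with probability at least $9/10$:

$$|\langle u,x\rangle|\le\zeta/2\quad\text{for each chosen }x\text{ and each column }u\text{ unrevealed when }x\text{ is chosen}.\tag{10}$$

Let $\mathcal S$ be the span of the earlier points and the revealed columns at the moment when the $k$-th point is chosen. Let $o_k$ be the normalized component of that point orthogonal to $\mathcal S$, or zero if that component vanishes. The nonzero $o_k$ are orthonormal.

Applying to $U$ a rotation that fixes $\mathcal S$ pointwise leaves the history unchanged. The conditional law of $U$ is therefore invariant under these rotations. Since $\dim\mathcal S\le p+K$,

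$$\mathbb E\|U^\top o_k\|^2\le\frac p{d-p-K}.$$

Put $\sigma:=\min\{1/2,\zeta/(4B)\}$. There are at most $K+1$ points. For large $d$, Markov's inequality gives $\sum_k\|U^\top o_k\|^2\le\sigma^2$ with probability at least $9/10$.

On this event, write a chosen point as $x=x'+x''$. Here $x'$ is in the span of the $o_k$, and $x''$ is in the span of the columns already revealed. Then $\|U^\top x'\|\le\sigma\|x'\|$, and

$$B\ge\|(I-UU^\top)x\|=\|(I-UU^\top)x'\|\ge\|x'\|/2 .$$

An unrevealed column $u$ thus satisfies $|\langle u,x\rangle|=|\langle u,x'\rangle|\le2\sigma B\le\zeta/2$. This proves (10).

**Conclusion of (a).** Assume (10), and suppose that $s$ columns of $U_i$ have been revealed when $x$ is chosen. Since $\chi$ vanishes on $[-\zeta,\zeta]$, the coordinates of $\nabla\phi(U_i^\top x)$ with index at least $s+2$ are zero. At any later sample of $i$, either $s+1$ columns or all columns have been revealed. Every answer in the game is therefore exact, and the game coincides with the real run.

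If the run uses fewer than $m(T+1)/2$ samples, or at most $T$ iterations, then the last column remains unrevealed in at least $m/2$ blocks. By (9) and (10), the run is unsuccessful. Since $T+1>\frac1{12}\sqrt\kappa\ln\frac1\epsilon$, averaging over the seed proves (a).

**Part (b).** Use the same construction and game with $m=n$, one column $u_i$ per block, $\phi(t):=-\mu t$, and $\zeta=1/2$. All answers are exact, and $L_{[q]}=0$. Here $w^*=\sum_iu_i$ and $\delta(0)=\mu n/2$.

With fewer than $n/2$ samples, (10) gives

$$\delta(w)\ge\frac\mu2\cdot\frac n2\cdot\frac9{16}>\frac{\delta(0)}4 .$$

The run is therefore unsuccessful. ∎

### A.7 Proof of Corollary 1

By Lemma 1(a), we have $nL_{[2/3]}/\mu\le A_q^2$, and we may take $L=\mu\max\{1,A_q^2\}$. Then $H=O(\log(1/\epsilon))$. Theorem 1 with $s=\lceil\log_2(4/\epsilon)\rceil$ and Markov's inequality give the upper bound.

For the lower bound, take $w_0=0$ and $\Delta_0=\delta(0)$. A method that succeeds with probability $3/4$ must reach the sample counts of Theorem 3 with probability at least $13/20$. Part (b) gives $\Omega(n)$. In part (a), choose the parameters as follows.

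- For $q\ge2/3$, take $m=n$ and $L=\ell/n$.
- For $q<2/3$, take $m=1$ and $L=n^{2/q-2}\ell$.

In both cases $L_{[q]}\le\ell$ and $m\sqrt\kappa=A_q$. If $\kappa\ge8$, then $\epsilon\le\kappa^{-2}$, and part (a) gives $\Omega(A_q)$. Otherwise $A_q\le3n$, and part (b) suffices. ∎

## References

[Allen-Zhu, 2017] Zeyuan Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

[Allen-Zhu *et al.*, 2016] Zeyuan Allen-Zhu, Zheng Qu, Peter Richtárik, and Yang Yuan. Even faster accelerated coordinate descent using non-uniform sampling. In *ICML*, 2016.

[Chen *et al.*, 2018] Tianyi Chen, Georgios Giannakis, Tao Sun, and Wotao Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. In *NeurIPS*, 2018.

[Chen *et al.*, 2022] Wenlin Chen, Samuel Horváth, and Peter Richtárik. Optimal client sampling for federated learning. *Transactions on Machine Learning Research*, 2022.

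[Defazio *et al.*, 2014] Aaron Defazio, Francis Bach, and Simon Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*, 2014.

[DeVore, 1998] Ronald DeVore. Nonlinear approximation. *Acta Numerica*, 7:51–150, 1998.

[Johnson and Zhang, 2013] Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[Lan, 2012] Guanghui Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397, 2012.

[Lan and Zhou, 2018] Guanghui Lan and Yi Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171:167–215, 2018.

[Meyerson, 2001] Adam Meyerson. Online facility location. In *FOCS*, 2001.

[Nesterov, 2004] Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Shen *et al.*, 2016] Zebang Shen, Hui Qian, Tengfei Zhou, and Tongzhou Mu. Adaptive variance reducing for stochastic gradient descent. In *IJCAI*, 2016.

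[Stich *et al.*, 2017] Sebastian Stich, Anant Raj, and Martin Jaggi. Safe adaptive importance sampling. In *NIPS*, 2017.

[Wangni *et al.*, 2018] Jianqiao Wangni, Jialei Wang, Ji Liu, and Tong Zhang. Gradient sparsification for communication-efficient distributed optimization. In *NeurIPS*, 2018.

[Woodworth and Srebro, 2016] Blake Woodworth and Nathan Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[Xiao and Zhang, 2014] Lin Xiao and Tong Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075, 2014.

[Zhao *et al.*, 2022] Boxin Zhao, Boxiang Lyu, and Mladen Kolar. L-SVRG and L-Katyusha with adaptive sampling. *arXiv:2201.13387*, 2022.
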